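# Monotone dose-response curves confounded through bounded edges

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask what can be learned about a dose-response curve from a bound on the edge leading from an unmeasured confounder into the treatment, when the bound restricts only ratios of survivor probabilities. The outcome is binary. For a continuous dose and edges without sign, such a bound adds essentially nothing, however tight it is. If the edges into the outcome are positive, it yields bounds on the causal risk at every level of a binary, ordinal or continuous treatment. These are sharp whenever the observed risk is nondecreasing in the dose. If also the dose has a continuous positive density and the observed risk a continuous positive slope, then a weak edge whose bounds have log-ratio $\epsilon$ permits bias of order $\epsilon^{1/2}$, rather than $\epsilon$. This holds in both directions, even when the sign of the edge is known. For a positive edge, the least number of values that the true curve can take on a compact dose interval is then of order $\epsilon^{-1/2}$. Both leading constants are determined.

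*Some key words:* Bounded edge; Confounding; Continuous treatment; Directed acyclic graph; Partial identification; Sensitivity analysis.

## 1. INTRODUCTION

VanderWeele & Tan (2012) extended the signed edges of Wellman (1990) and VanderWeele & Robins (2010) to edges that carry bounds on a ratio of survivor probabilities. For a treatment $A$, an outcome $Y$ and an unmeasured confounder $U$, they bounded the confounding bias by means of the $U\to Y$ edge. They noted that their result covers intermediate levels of treatment, where rules for the sign of the bias can fail (VanderWeele et al., 2008).

The back-door path has a second edge, $U\to A$, which their result leaves unused. For a binary treatment the two edges act together, and when both are weak the bias is at most of the order of the product of their strengths. For a continuous treatment the position is less clear. A bound on $U\to A$ limits how far $U$ can change the chance of exceeding a dose, but does not limit the density at any one dose. In this paper we determine what such a bound implies when the edges into a binary outcome are positive and the observed risk is nondecreasing. Under smoothness conditions, the product of the two strengths is replaced by its square root.

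## 2. BOUNDED EDGES AND UNMEASURED CONFOUNDING

We consider the graph with edges $U\to A$, $U\to Y$ and $A\to Y$. The dose $A$ takes values in a Borel subset of the real line, $Y$ is binary, and $U$ is real-valued unless stated otherwise. A model consists of a distribution for $U$, a conditional distribution of $A$ for each value of $U$, and a measurable function $g(a,u)=\mathrm{pr}(Y_a=1\mid U=u)$, defined at every dose, such that $\mathrm{pr}(Y=1\mid A,U)=g(A,U)$. The causal and observed dose-response curves are
$$\theta(a)=E(Y_a)=E\{g(a,U)\},\qquad m(a)=\mathrm{pr}(Y=1\mid A=a).$$
A model is compatible if it gives $(A,Y)$ its observed distribution. When we say that $m$ is nondecreasing, a nondecreasing version is understood to be fixed. We write $E(Z;F)$ for the expectation of $Z$ times the indicator of the event $F$, and $z_+=\max(z,0)$. Measured confounders are suppressed. If the edge bounds hold within their strata, the results apply in each stratum and the bounds on $\theta$ can be averaged.

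On this graph the definition of VanderWeele & Tan (2012) takes the following form.

**DEFINITION 1.** *For $0\le\Lambda^-\le1\le\Lambda^+\le\infty$, the statement $\Theta(U,A)=(\Lambda^-,\Lambda^+)$ means that, for all real $a$ and all $u_1>u_0$,*
$$\Lambda^-\,\mathrm{pr}(A>a\mid u_0)\le \mathrm{pr}(A>a\mid u_1)\le\Lambda^+\,\mathrm{pr}(A>a\mid u_0).\tag{1}$$
*Bounds $\Theta(U,Y)$ are defined likewise, with $g(a,u)$ in place of $\mathrm{pr}(A>a\mid u)$. An infinite upper constant imposes no restriction. These edges are positive if the lower constant is $1$, and the $A\to Y$ edge is positive if $g$ is nondecreasing in $a$.*

Both $\theta(a)$ and $m(a)$ are averages of $g(a,\cdot)$. Hence, as in Theorem 2 of VanderWeele & Tan (2012), $\Theta(U,Y)=(1/\Gamma,\Gamma)$ implies that at almost every dose
$$m(a)/\Gamma\le\theta(a)\le\Gamma m(a).\tag{2}$$
Our first result shows that, without signs, a bound on the other edge does not improve (2). All proofs are in the Appendix.

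**PROPOSITION 1.** *Let $A$ have a continuous distribution. Suppose that $m$ and a measurable function $\tilde\theta$ are bounded away from $0$ and $1$, and that $\sup_a|\log\{\tilde\theta(a)/m(a)\}|<\log\Gamma$. Then for every $1<\Lambda<\infty$ there is a compatible model with $\Theta(U,A)=(1/\Lambda,\Lambda)$, $\Theta(U,Y)=(1/\Gamma,\Gamma)$ and $\theta=\tilde\theta$. In this model $U$ takes finitely many values, each with positive probability at every dose.*

The construction interleaves the doses favoured by different values of $U$, in the way that Kimeldorf & Sampson (1978) approximated independence by complete dependence. It makes $g$ oscillate rapidly in $a$. A sign on the $A\to Y$ edge, which is a distributional form of the monotone treatment response of Manski (1997), excludes this.

**DEFINITION 2.** *For $1<\Gamma\le\infty$, let $\mathcal M$ be the class of compatible models in which $\Theta(U,A)=(\Lambda^-,\Lambda^+)$, $\Theta(U,Y)=(1,\Gamma)$ and the $A\to Y$ edge is positive. Let $\theta_L(a)$ and $\theta_H(a)$ be the infimum and supremum of $\theta(a)$ over $\mathcal M$.*

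When $\Lambda^-=1/\Lambda^+$, the sign of $U\to Y$ is inessential. Theorems 1 and 2 below then remain true with $\Theta(U,Y)=(1/\Gamma,\Gamma)$. Moreover $U$ may then be a vector, the edge inequalities being required for all pairs of its values; see the remark after Lemma A1.

## 3. SHARP BOUNDS ON THE CAUSAL RISK

Fix doses $a_0\le a_1$. We ask when the causal risk can equal a given number $x$ at both. Taking $a_0=a_1$ gives bounds at one dose, while taking $a_0<a_1$ shows whether the association between two doses can be entirely spurious. Let $p=\mathrm{pr}(A\ge a_0)$, $q=\mathrm{pr}(A>a_1)$ and
$$D_+(c)=\sup_{b\ge a_0}E(c-Y;\,a_0\le A<b),\qquad D_-(c)=\sup_{b\le a_1}E(Y-c;\,b<A\le a_1).$$
If $m$ is nondecreasing, then
$$D_+(c)=E[\{c-m(A)\}_+;A\ge a_0],\qquad D_-(c)=E[\{m(A)-c\}_+;A\le a_1].\tag{3}$$
With dose plotted on the probability scale, these are areas between the observed curve and a horizontal line at height $c$.

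**DEFINITION 3.** *A pair $(l,h)$ is admissible for $x$ if $0\le l\le x\le h\le1$ and, when $\Gamma$ is finite, $h\le\Gamma l$. If $l<x<h$, define $x^-$ and $x^+$ in $[l,h]$ by*
$$\frac{x^\pm-l}{h-x^\pm}=\Lambda^\pm\,\frac{x-l}{h-x},$$
*with $x^+=h$ if $\Lambda^+=\infty$. Otherwise put $x^-=x^+=x$.*

The numbers $l$ and $h$ represent lower and upper limits on the risk across values of $U$.

**THEOREM 1.** *If some model in $\mathcal M$ has $\theta(a_0)=\theta(a_1)=x$, then some pair $(l,h)$ admissible for $x$ satisfies*
$$D_+(x^+)\le(x^+-x^-)p,\qquad D_-(x^+)\le(x^+-x^-)q,\tag{4}$$
$$D_+(x^+)\le x^+p+h(1-p)-x,\qquad D_-(l)\le x-x^-q-l(1-q),\tag{5}$$
$$D_+(l)=0,\qquad D_-(h)=0.\tag{6}$$
*The pair can be taken with $h=\Gamma l$ if $\Gamma<\infty$, and as $(0,1)$ if $\Gamma=\infty$.*

*Conversely, if $m$ is nondecreasing and some admissible pair satisfies (4)–(6), then $\mathcal M$ contains a model with $\theta(a_0)=\theta(a_1)=x$ in which $U$ takes at most two values.*

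The main condition is (4). An error in the causal risk encloses an area against the observed curve, and the edge bounds limit that area. Conditions (5) and (6) express that risks remain between $l$ and $h$. No assumption is made on the distribution of $A$, and checking a value $x$ requires at most a search over $l$. The condition for sharpness, that $m$ be nondecreasing, says only that the data are consistent with a positive $A\to Y$ edge in the absence of confounding.

**COROLLARY 1.** *Suppose that $m$ is nondecreasing, $\Gamma=\infty$, $\Lambda^->0$ and $\Lambda^+<\infty$, and take $(l,h)=(0,1)$. Then $\theta_H(a_0)$ is the largest $x$ satisfying the two inequalities for $D_+$ in (4) and (5), and $\theta_L(a_1)$ is the smallest $x$ satisfying the two for $D_-$. A model in $\mathcal M$ with $\theta(a_0)=\theta(a_1)=x$ exists if and only if $\theta_L(a_1)\le x\le\theta_H(a_0)$.*

In this case a causal effect between two doses is established exactly when their intervals are disjoint. If only signs are known, we obtain a replacement for the sign rule at intermediate doses.

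**COROLLARY 2.** *If all three edges are positive, and the events $A\le a$ and $A\ge a$ have positive probability, then*
$$E(Y\mid A\le a)\le\theta(a)\le E(Y\mid A\ge a).$$
*If $m$ is nondecreasing and $\Lambda^+=\Gamma=\infty$, every value in this interval is attained.*

For a real-valued outcome, the necessary conditions apply to the indicator of $Y>y$ for each $y$. The converse also carries over if the conditional distributions of $Y$ given $(A=a,Y>y)$ and given $(A=a,Y\le y)$ are stochastically nondecreasing in $a$. To see this, mix these two distributions with weights $g(a,u)$ and $1-g(a,u)$. Every survivor probability of the mixture has the form $kg$ or $k+(1-k)g$, where $k\in[0,1]$ is nondecreasing in $a$ and free of $u$. The edge bounds are therefore preserved.

Bounds for binary treatments that use the relations of $U$ with both $A$ and $Y$ were given by Lee (2011), Ding & VanderWeele (2016) and Sjölander (2024). The reduction to a two-valued confounder is familiar from that work. For continuous treatments, Bonvini et al. (2022), Jesson et al. (2022), Frauen et al. (2023) and Dalal & Tchetgen Tchetgen (2025) bound ratios of treatment densities, or odds ratios formed from them. Zhang (2026) obtains sharp bounds under Lipschitz conditions on counterfactual means. Such assumptions restrict selection into individual doses. Condition (1) concerns only dichotomized doses, and is implied by the same bounds on densities.

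Manski & Pepper (2000) combine monotone response with the assumption that $E(Y_a\mid A=b)$ is nondecreasing in $b$. Positive edges do not imply that assumption, and our extremal models generally violate it.

## 4. WEAK EDGES AND THE RESOLUTION OF A DOSE-RESPONSE CURVE

We measure the strength of the $U\to A$ edge by $\epsilon=\log(\Lambda^+/\Lambda^-)$. The $U\to Y$ edge enters through
$$v(x)=\begin{cases}x\,\dfrac{\Gamma^{1/2}-1}{\Gamma^{1/2}+1},&x\le\Gamma^{-1/2},\\[2ex](1-x)\,\dfrac{\Gamma x-1}{\Gamma-1},&x>\Gamma^{-1/2},\end{cases}$$
with $v(x)=x(1-x)$ if $\Gamma=\infty$. Where $A$ has a density $f$, let $\lambda(a)=f(a)/\mathrm{pr}(A>a)$ be its hazard.

**THEOREM 2.** *Fix $\Gamma$ and the observed distribution, with $m$ nondecreasing. Suppose that $m'(a)$ exists and is positive, and that near $a$ the dose has a density which is continuous and positive at $a$. Then, as $\epsilon\downarrow0$, both $\theta_H(a)-m(a)$ and $m(a)-\theta_L(a)$ are asymptotically equivalent to*
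$$\delta_\epsilon(a)=\left[\frac{2\epsilon\,v\{m(a)\}\,m'(a)}{\lambda(a)}\right]^{1/2}.\tag{7}$$

At a dose with positive probability the behaviour is different. There (4) gives $|x^+-m(a)|\,\mathrm{pr}(A=a)\le x^+-x^-$, so by Lemma A2 the bias is at most of order $\epsilon v$. For $\Gamma$ near $1$ we have $v(x)\approx(x\log\Gamma)/4$. Thus the product $\epsilon\log\Gamma$ that governs a discrete dose is replaced in (7) by $(\epsilon\log\Gamma)^{1/2}$. The exponent arises because the area in (4) is quadratic in the error, as in Landau's classical inequality between a function and its first two derivatives.

The leading term depends on $\Lambda^-$ and $\Lambda^+$ only through their ratio. A weak positive edge and an equally weak negative edge therefore give the same interval to first order, centred at the observed risk. In this sense the failure of the sign rule noted by VanderWeele et al. (2008) is complete.

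We next ask how much of the shape of the observed curve must be real. Define
$$l(x)=\min(x\Gamma^{-1/2},\Gamma^{-1}),\qquad h(x)=\min(x\Gamma^{1/2},1),\tag{8}$$
with $l(x)=0$ and $h(x)=1$ if $\Gamma=\infty$. The following proposition gives conditions under which the step function obtained by grouping doses into categories can itself be the causal curve.

**PROPOSITION 2.** *Suppose that $m$ is nondecreasing and $\Lambda^-=1$. Let $I_1,\ldots,I_k$ be disjoint dose intervals of positive probability with $x_j=E(Y\mid A\in I_j)\in(0,1)$. Let $q_j$ be the probability that $A$ lies above $I_j$, and compute $x_j^+$ from the pair $\{l(x_j),h(x_j)\}$. Suppose that, for each $j$, $l(x_j)\le m\le h(x_j)$ on $I_j$ and*
$$E[\{m(A)-x_j^+\}_+;A\in I_j]\le(x_j^+-x_j)q_j.\tag{9}$$
*Then some model in $\mathcal M$ has $\theta=x_j$ on each $I_j$ and $\theta=m$ elsewhere.*

As the edge becomes weak, no model in $\mathcal M$ does appreciably better at reducing the number of steps.

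**THEOREM 3.** *Fix $\Gamma$ and the observed distribution, with $m$ nondecreasing, and let $\Theta(U,A)=(1,e^\epsilon)$. Suppose that $f$ and $m'$ exist and are continuous and positive on a neighbourhood of a compact interval $\mathcal I$ of positive length. Let $N(\epsilon)$ be the least number of distinct values taken by $\theta$ on $\mathcal I$ among models in $\mathcal M$. Then*
$$\lim_{\epsilon\downarrow0}\epsilon^{1/2}N(\epsilon)=\int_{\mathcal I}r(a)\,da,\qquad r(a)=\left[\frac{\lambda(a)m'(a)}{8v\{m(a)\}}\right]^{1/2}.$$

To double the number of risk levels that the data can establish, one must therefore divide $\epsilon$ by about four, whatever the sample size.

Under the conditions of Theorem 3, the limits in Theorem 2 can also be approached simultaneously at finitely many fixed doses in $\mathcal I$, with any choice of directions. For $0<\kappa<1$, apply Proposition 2 to closed intervals of length $\kappa\epsilon^{1/2}/r(a)$ having these doses as endpoints. The proof of Theorem 3 verifies its conditions for small $\epsilon$, and the resulting errors are $\pm\{\kappa+o(1)\}\delta_\epsilon(a)$. Bounds on a risk difference obtained by subtracting pointwise bounds are then sharp to order $\epsilon^{1/2}$.

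## 5. APPLICATION AND FURTHER DISCUSSION

*Example 1.* In a hypothetical study let $A$ be exposure to air pollution, expressed as a rank that is uniform on $[0,1]$. Let $Y$ indicate asthma, and let $U$ be unmeasured deprivation. Suppose that $m(a)=0.1+0.2a$, that all edges are positive and that $\Gamma=4$. At the median, (2) gives $0.05\le\theta\le0.8$ and Corollary 2 gives $0.15\le\theta\le0.25$. With $\Lambda^+=\infty$ the whole gradient could be spurious: apply Theorem 1 with $a_0=0$, $a_1=1$, $x=0.2$ and $(l,h)=(0.1,0.3)$.

Now suppose that deprivation raises the chance of exceeding any exposure by at most 10%, so that $\Theta(U,A)=(1,\Lambda)$ with $\Lambda=1.1$. For $h=\Gamma l$ and $z=(x-l)/(h-x)$,
$$\frac{x^+}{x}=\frac{(1+z)(1+\Gamma\Lambda z)}{(1+\Gamma z)(1+\Lambda z)}\le B=\left\{\frac{1+(\Gamma\Lambda)^{1/2}}{\Gamma^{1/2}+\Lambda^{1/2}}\right\}^2\approx1.0323,$$
with equality at $z=(\Gamma\Lambda)^{-1/2}$; compare Lee (2011). Raising $x^+$ only weakens (4), so we may put $x^+=Bx$ there. For $a_0=a_1=a$ and $0.1\le Bx\le0.3$ this gives
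$$\{Bx-m(a)\}^2\le0.4(B-1)x(1-a).$$
At the median the roots are $0.162$ and $0.231$, to three decimal places. The maximizing pair is admissible and satisfies (5) and (6) at both roots, so these bounds are sharp. Approximation (7) gives $0.2\pm0.036$. For comparison, consider a binary treatment with the same edge bounds and an observed risk of $0.2$ among the treated. By Lemma A1, $E(Y_1)$ would lie between $0.2/B\approx0.194$ and $0.2$, an interval eleven times narrower.

The bound on $U\to A$ nevertheless establishes an effect. It gives $\theta(1/4)\le0.1865$ and $\theta(3/4)\ge0.2165$, so the risk difference between the quartiles is at least $0.03$. It does not establish an effect at low exposures. By Theorem 1, $\theta$ can be constant on $[0,a_1]$ for $a_1$ up to about $0.377$, and no further. Nor does it establish a smooth gradient. Proposition 2, with cut-points $1/3$, $2/3$ and $0.91$, shows that the observed straight line can arise from a causal curve with just four values, approximately $0.133$, $0.200$, $0.258$ and $0.291$.

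The conditions of Theorem 1 can be checked from data without smoothing. Every event that fixes $Y$ and restricts $A$ to an interval is an interval in $4Y+\arctan A$. Given $n$ independent observations, let $\eta=\{\log(2/\alpha)/(2n)\}^{1/2}$. With probability at least $1-\alpha$, the empirical distribution function of this variable is uniformly within $\eta$ of the truth (Massart, 1990). The empirical versions of $D_\pm(c)$ then err by at most $2\eta$ for $0\le c\le1$, and those of $p$ and $q$ by at most $4\eta$. Reading (6) as a pair of inequalities and adding $6\eta$ to every right-hand side in (4)–(6) therefore gives conservative confidence sets for $\theta(a)$, simultaneously over all doses.

Our exact bounds concern a single dose or a flat stretch of the curve. We have not characterized the set of all possible curves, and a curve cannot in general follow one bound throughout. Indeed, $\mathrm{pr}(A>a\mid u)$ is within a factor $e^\epsilon$ of $\mathrm{pr}(A>a)$ and $g(\cdot,u)$ is nondecreasing, so $E\{\theta(A)\}$ is within the same factor of $E(Y)$. The errors of order $\epsilon^{1/2}$ must thus cancel on average. When $m$ is not monotone, (4)–(6) remain necessary, but we do not claim that they are sufficient.

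## APPENDIX

**LEMMA A1.** *Assume (1). Let $G$ be nondecreasing with values in $[l,h]$, and let $x=E\{G(U)\}$. If $F$ is one of the events $A>b$ or $A\ge b$, then*
$$x^-\,\mathrm{pr}(F)\le E\{G(U);F\}\le x^+\,\mathrm{pr}(F).\tag{A1}$$
*Conversely, suppose that $U$ takes exactly the two values $l<h$, each with positive probability, and that $G(u)=u$. Then (A1) for all events $A>b$ implies (1).*

*Proof.* If $x$ equals $l$ or $h$, then $G(U)$ is almost surely constant and (A1) is immediate. Otherwise let $W=\{G(U)-l\}/(h-l)$, $w=E(W)$, $P_1=E(W;F)$ and $P_0=E(1-W;F)$. By Definition 3, (A1) is equivalent to
$$\Lambda^-\frac{P_0}{1-w}\le\frac{P_1}{w}\le\Lambda^+\frac{P_0}{1-w}.\tag{A2}$$
Reweight the distribution of $U$ by $W/w$ and by $(1-W)/(1-w)$. The first weight is nondecreasing in $U$ and the second is nonincreasing, so the resulting distributions are stochastically ordered. They can therefore be realized by variables $U_1\ge U_0$.

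The function $s(u)=\mathrm{pr}(F\mid u)$ satisfies the inequalities in (1), by passage to the limit if $F$ is $A\ge b$. Since $E\{s(U_1)\}=P_1/w$ and $E\{s(U_0)\}=P_0/(1-w)$, (A2) follows. In the setting of the converse, (A2) is exactly (1). $\square$

If $\Lambda^-=1/\Lambda^+$ and (1) holds for every pair of values of $U$, then any two averages of $s$ satisfy (A2). No ordering of $U$ or monotonicity of $G$ is then needed. This is the only use of the ordering in the necessity part of Theorem 1, and the models constructed for the converse also satisfy the symmetric bounds. This proves the assertion at the end of § 2.

**LEMMA A2.** *For $l<x<h$, let $V=(h-x)(x-l)/(h-l)$. If $\epsilon<\infty$, then*
$$\epsilon e^{-\epsilon}V\le x^+-x^-\le\epsilon e^{\epsilon}V.$$
*For $0<x<1$, the maximum of $V$ over admissible pairs is $v(x)$, attained at (8).*

*Proof.* Let $\sigma(t)=e^t/(1+e^t)$ and $t_0=\log\{(x-l)/(h-x)\}$. Then $V=(h-l)\sigma'(t_0)$ and
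$$x^+-x^-=(h-l)\int_{\log\Lambda^-}^{\log\Lambda^+}\sigma'(t_0+t)\,dt.$$
The inequalities follow because $|(\log\sigma')'|\le1$ and $|t|\le\epsilon$ in the integral.

Since $1/V=1/(h-x)+1/(x-l)$, enlarging $[l,h]$ increases $V$. This settles the case $\Gamma=\infty$. Otherwise we may take $h=\Gamma l$ with $l\le1/\Gamma$. Without the last restriction, $1/V$ is convex in $l$ on $(x/\Gamma,x)$ and is minimized at $l=x\Gamma^{-1/2}$. Imposing the restriction gives (8), and substitution gives $v(x)$. $\square$

*Proof of Proposition 1.* Let $S(a)=\mathrm{pr}(A>a)$, so that $S(A)$ is uniform. Divide $(0,1]$ into blocks $(\Lambda^{-i-1},\Lambda^{-i}]$, $i\ge0$, and divide each block into $k\ge3$ equal parts numbered $1,\ldots,k$. Let $j(a)$ be the number of the part containing $S(a)$, with $j(a)=1$ if $S(a)=0$. Given $A=a$, let $U=j(a)$ with probability $1-1/k$, and let $U$ take each of the other $k-1$ values with probability $1/\{k(k-1)\}$.

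Then $U$ is uniform on $\{1,\ldots,k\}$ and independent of the block containing $S(A)$. If $S(a)$ lies in block $i$, it follows that $\Lambda^{-i-1}\le\mathrm{pr}(A>a\mid u)\le\Lambda^{-i}$ for all $u$. If $S(a)=0$, these probabilities all vanish. Thus $\Theta(U,A)=(1/\Lambda,\Lambda)$.

Put $d(a)=\{m(a)-\tilde\theta(a)\}/(k-2)$. Define $g(a,u)=m(a)+d(a)$ if $u=j(a)$, and $g(a,u)=\tilde\theta(a)-d(a)$ otherwise. Direct calculation gives $E\{g(a,U)\mid A=a\}=m(a)$ and $E\{g(a,U)\}=\tilde\theta(a)$. As $k\to\infty$, $d\to0$ uniformly. For large $k$ the two values of $g(a,\cdot)$ therefore lie in $(0,1)$ and have ratio between $1/\Gamma$ and $\Gamma$. $\square$

*Proof of Theorem 1.* We first prove necessity. Let $G(u)=g(a_0,u)$. Since $g$ is nondecreasing in $a$ and $\theta(a_0)=\theta(a_1)$, we have $g(a_1,U)=G(U)$ almost surely. Take $h=\sup G$ and $l=h/\Gamma$ if $\Gamma<\infty$, and $(l,h)=(0,1)$ otherwise. Then $l\le G\le h$ and the pair is admissible for $x$. Almost surely, $g(A,U)\ge G(U)\ge l$ when $A\ge a_0$, and $g(A,U)\le G(U)\le h$ when $A\le a_1$. This gives (6).

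For $b\ge a_0$, Lemma A1 yields
$$E(Y;a_0\le A<b)\ge E\{G(U);A\ge a_0\}-x^+\,\mathrm{pr}(A\ge b).$$
Hence $D_+(x^+)\le x^+p-E\{G(U);A\ge a_0\}$. The last expectation is at least $x^-p$ by Lemma A1, and at least $x-h(1-p)$ because $G\le h$. These are the two inequalities for $D_+$. Similarly, for $b\le a_1$,
$$E(Y;b<A\le a_1)\le E\{G(U);A>b\}-x^-q.$$
The expectation on the right is at most $x^+\,\mathrm{pr}(A>b)$ and at most $x-l\,\mathrm{pr}(A\le b)$. These give the two inequalities for $D_-$.

For the converse we construct the function $\rho(a)=E(Y_{a_0}\mid A=a)$, and then a model that realizes it. Let $Q$ be a nonincreasing function that carries the uniform distribution on $(0,1)$ to that of $A$, and put $\mu(t)=m\{Q(t)\}$. Null sets are ignored in statements about $\mu$, which is nonincreasing. The intervals $(0,q)$, $(q,p)$ and $(p,1)$ correspond to $A>a_1$, $a_0\le A\le a_1$ and $A<a_0$. By (3) and (6), $\mu\ge l$ on $(0,p)$ and $\mu\le h$ on $(q,1)$. Put $J=\int_q^p\mu$ and
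$$\alpha_1=x^-q,\qquad\alpha_2=x^-p-J,\qquad\alpha_3=x-h(1-p)-J,$$
$$\beta_1=\int_0^q\min(\mu,x^+),\qquad\beta_2=x^+q-\int_q^1(\mu-x^+)_+,\qquad\beta_3=x-\int_q^1\max(\mu,l).$$

We claim that $\alpha_i\le\beta_j$ for all $i$ and $j$. By (3), the inequalities for $D_-$ in (4) and (5) state that $\alpha_1\le\beta_2$ and $\alpha_1\le\beta_3$. Those for $D_+$ state that
$$\max(\alpha_2,\alpha_3)\le\int_0^p\min(\mu,x^+)-J=\beta_1-\int_q^p(\mu-x^+)_+.\tag{A3}$$
The remaining comparisons are as follows.

(i) By (A3), $\alpha_2,\alpha_3\le\beta_1$. If $q>0$, the nonincreasing function $\min(\mu,x^+)$ has average at least $x^-$ on $(0,p)$, by (A3), and hence on $(0,q)$. Thus $\alpha_1\le\beta_1$, which is trivial if $q=0$.

(ii) If $\mu\le x^+$ on $(p,1)$, the right side of (A3) is at most $\beta_2$, since $\beta_1\le x^+q$. Otherwise $\mu>x^+$ on $(0,p)$. Then $\alpha_2\le\alpha_1\le\beta_2$, and
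$$\beta_2\ge x^+q-\{J-x^+(p-q)\}-(h-x^+)(1-p)=\alpha_3+x^+-x\ge\alpha_3.$$

(iii) We have $\beta_3=x-J-\int_p^1\max(\mu,l)\ge\alpha_3$. The function $t\mapsto x^-t+\int_t^1\max(\mu,l)$ is convex, and is at most $x$ at $t=q$ and at $t=1$. It is therefore at most $x$ at $t=p$, which gives $\alpha_2\le\beta_3$.

We may thus choose $\zeta$ with $\max_i\alpha_i\le\zeta\le\min_j\beta_j$. By continuity there exist $c_1\in[l,x^+]$ and $c_0\in[l,h]$ such that
$$\int_0^q\min(\mu,c_1)=\zeta,\qquad\int_p^1\max(\mu,c_0)=x-\zeta-J.$$
The first choice uses $lq\le\alpha_1\le\zeta\le\beta_1$, and the second uses $\alpha_3\le\zeta\le\beta_3$. Define
$$\rho(a)=\begin{cases}\max\{m(a),c_0\},&a<a_0,\\ m(a),&a_0\le a\le a_1,\\ \min\{m(a),c_1\},&a>a_1.\end{cases}$$
Then $l\le\rho(A)\le h$ almost surely. The function $R(t)=\int_0^t\rho\{Q(s)\}\,ds$ satisfies $R(q)=\zeta$, $R(p)=\zeta+J$ and $R(1)=x$. We show that
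$$x^-t\le R(t)\le x^+t\qquad(0\le t\le1).\tag{A4}$$
The lower inequality holds at $0$, $q$, $p$ and $1$, and $R$ is concave between consecutive points of this list. The upper inequality holds on $[0,q]$ because $c_1\le x^+$. Beyond $q$, the slope of $R$ equals $\mu$ up to some point $t_*\in[p,1]$ and is constant thereafter. The upper inequality holds on $[q,t_*]$ because $\zeta\le\beta_2$, and on $[t_*,1]$ by linearity, since $R(1)=x\le x^+$.

Let $U$ take values in $\{l,h\}$ with $E(U\mid A)=\rho(A)$, discarding a value if it has probability zero. Then $E(U)=x$ and $E(U;A>b)=R\{\mathrm{pr}(A>b)\}$. Hence (1) holds by (A4) and Lemma A1, or vacuously if $U$ is constant. Define
$$g(a,u)=\begin{cases}u\min\{1,m(a)/c_0\},&a<a_0,\\ u,&a_0\le a\le a_1,\\ 1-(1-u)\min[1,\{1-m(a)\}/(1-c_1)],&a>a_1,\end{cases}$$
where a minimum is read as $1$ if its denominator vanishes. This function is nondecreasing in both arguments. It is affine in $u$ with nonnegative coefficients, so $h\le\Gamma l$ implies $g(a,h)\le\Gamma g(a,l)$. Also $E\{g(A,U)\mid A\}=g\{A,\rho(A)\}=m(A)$. The model therefore belongs to $\mathcal M$, and $\theta(a_0)=\theta(a_1)=E(U)=x$. $\square$

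*Proof of Corollary 1.* Condition (6) is automatic, and $x^\pm=\phi(x;\Lambda^\pm)$, where $\phi(x;\nu)=\nu x/(1-x+\nu x)$. On writing out the suprema, the inequalities for $D_+$ become a family of the form
$$t\phi(x;\nu)-s\phi(x;\nu')-c\le0,$$
with $0\le s\le t$, $0\le c\le t-s$ and $\nu\le\nu'$. Those for $D_-$ have the reverse inequality, with the same restrictions on $s,t,c$ and with $\nu\ge\nu'$.

For $0<x<1$ put $z=x/(1-x)$. Multiplying the left side by $(1+\nu z)(1+\nu'z)/z$ gives $\nu\nu'(t-s-c)z-c/z$ plus a constant, which is nondecreasing in $z$. An inequality of the first kind holds at $x=0$; if it holds at $x=1$, then $c=t-s$ and it holds everywhere. One of the second kind holds at $x=1$; if it holds at $x=0$, then $c=0$ and it holds everywhere.

By continuity, the two families therefore define closed intervals containing $0$ and $1$, respectively. The first depends only on $a_0$ and the second only on $a_1$. When $a_0=a_1$ they intersect, since the model with constant $U$ and $g=m$ belongs to $\mathcal M$. All assertions now follow from Theorem 1. $\square$

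*Proof of Corollary 2.* Apply Theorem 1 with $a_0=a_1=a$, $\Lambda^-=1$, $\Lambda^+=\Gamma=\infty$ and $(l,h)=(0,1)$. For $x>0$ we have $x^-=x$ and $x^+=1$, and (4)–(6) reduce to $E(1-Y;A\ge a)\le(1-x)p$ and $E(Y;A\le a)\le x(1-q)$. For $x=0$ they reduce to the same two inequalities. $\square$

*Proof of Theorem 2.* Take $a_0=a_1=a$ and write $m_0=m(a)$. The assumptions imply that $0<m_0<1$ and $0<p=q<1$. By (3), monotonicity of $m$ and its expansion at $a$,
$$D_\pm(m_0\pm d)=\{1+o(1)\}\frac{f(a)d^2}{2m'(a)}\qquad(d\downarrow0).\tag{A5}$$
Moreover $D_+$ is nondecreasing and vanishes on $[0,m_0]$, while $D_-$ is nonincreasing and vanishes on $[m_0,1]$.

If $x=\theta(a)$ for a model in $\mathcal M$, then (4) and Lemma A2 give
$$D_\pm(x^+)\le\epsilon e^\epsilon v(x)p,\qquad|x^+-x|\le\epsilon e^\epsilon/4.$$
Hence $x^+$ and $x$ tend to $m_0$ uniformly over $\mathcal M$. By (A5) and continuity of $v$,
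$$|\theta(a)-m(a)|\le\{1+o(1)\}\delta_\epsilon(a).\tag{A6}$$

Conversely, fix $0<\kappa<1$. Put $x=m_0\pm\kappa\delta_\epsilon(a)$, $l=l(m_0)$ and $h=h(m_0)$. Since $l<m_0<h$, the pair is admissible for small $\epsilon$, and (6) holds. By Lemma A2, $x^+-x^-=\{1+o(1)\}\epsilon v(m_0)$. By (A5), each left side in (4) is at most $\{\kappa^2+o(1)\}\epsilon v(m_0)p$, so (4) holds for small $\epsilon$.

In the first inequality of (5), the left side tends to zero and the right side to $(h-m_0)(1-p)>0$. In the second, the right side tends to $(m_0-l)(1-q)$. This strictly exceeds $D_-(l)$, because $m(A)<m_0$ when $A<a$. Theorem 1 shows that both values of $x$ are attained for small $\epsilon$. Now let $\kappa\uparrow1$. $\square$

*Proof of Proposition 2.* Let $\tilde\theta$ denote the proposed curve, which is nondecreasing. Put
$$w(x)=\max\left(\frac{1}{\Gamma^{1/2}+1},\frac{\Gamma x-1}{\Gamma-1}\right),$$
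with $w(x)=x$ if $\Gamma=\infty$. The functions $l$, $h$ and $w$ are nondecreasing, and $x=\{1-w(x)\}l(x)+w(x)h(x)$. For $0<u<1$, let $g(a,u)=h\{\tilde\theta(a)\}$ if $u>1-w\{\tilde\theta(a)\}$, and $g(a,u)=l\{\tilde\theta(a)\}$ otherwise. Then the $A\to Y$ edge is positive, $\Theta(U,Y)=(1,\Gamma)$, and $\theta=\tilde\theta$ provided that $U$ is uniform.

Write $l_j,h_j,w_j$ for the values at $x_j$. Given a dose outside the intervals, let $U$ be uniform. Given $A=a\in I_j$, let $U$ have density $\pi(a)/w_j$ above $1-w_j$ and density $\{1-\pi(a)\}/(1-w_j)$ elsewhere, where $\pi(a)=\{m(a)-l_j\}/(h_j-l_j)$. Then $E\{g(A,U)\mid A\}=m(A)$. Since $E\{\pi(A)\mid A\in I_j\}=w_j$, the variable $U$ is uniform given $A\in I_j$, and hence is uniform marginally.

It remains to check (1). Let $t=\mathrm{pr}(A>a)$. Outside the intervals, $\mathrm{pr}(A>a\mid u)=t$. For $a\in I_j$, this probability equals $t+\Delta/w_j$ when $u>1-w_j$ and $t-\Delta/(1-w_j)$ otherwise, where
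$$\Delta=E\{\pi(A)-w_j;\,A>a,A\in I_j\}.$$
Monotonicity of $\pi$ gives $\Delta\ge0$, so the edge is positive. By Definition 3, the upper inequality in (1) is equivalent to $(h_j-l_j)\Delta\le(x_j^+-x_j)t$. Since $t=q_j+\mathrm{pr}(A>a,A\in I_j)$, this is
$$E\{m(A)-x_j^+;\,A>a,A\in I_j\}\le(x_j^+-x_j)q_j,$$
which follows from (9). $\square$

*Proof of Theorem 3.* Let $K=\int_{\mathcal I}r$. By uniform continuity, (A5) and hence (A6) hold uniformly for $a\in\mathcal I$. Note that $\delta_\epsilon=\epsilon^{1/2}m'/(2r)$.

Suppose that $\theta$ takes $N$ values on $\mathcal I$. As $\theta$ is nondecreasing, $\mathcal I$ splits into $N$ intervals on which it is constant. If $a_0<a_1$ lie in one of them, then
$$m(a_1)-m(a_0)\le\{1+o(1)\}\{\delta_\epsilon(a_0)+\delta_\epsilon(a_1)\}.$$
It follows first that $a_1-a_0=O(\epsilon^{1/2})$, and then that $\int_{a_0}^{a_1}r\le\{1+o(1)\}\epsilon^{1/2}$, uniformly over models and intervals. Summation gives $N(\epsilon)\ge\{1-o(1)\}K\epsilon^{-1/2}$.

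For the reverse inequality, fix $0<\kappa<1$ and let $k=\lceil K/(\kappa\epsilon^{1/2})\rceil$. Partition $\mathcal I$ into intervals $I_1,\ldots,I_k$ with $\int_{I_j}r=K/k$. Their lengths $d_j$ tend to zero uniformly. Let $b_j$ be their midpoints. Uniformly in $j$, we have $x_j=m(b_j)+o(d_j)$ and
$$E[\{m(A)-x_j\}_+;A\in I_j]=\{1+o(1)\}\frac{f(b_j)m'(b_j)d_j^2}{8}\le\{\kappa^2+o(1)\}\epsilon v(x_j)q_j.$$
By Lemma A2, $x_j^+-x_j\ge\epsilon e^{-\epsilon}v(x_j)$, so (9) holds for every $j$ when $\epsilon$ is small. The condition $l(x_j)\le m\le h(x_j)$ on $I_j$ also holds for small $\epsilon$, since $x-l(x)$ and $h(x)-x$ are bounded away from zero on the compact set $m(\mathcal I)\subset(0,1)$. Proposition 2 gives $N(\epsilon)\le k$. Letting $\epsilon\downarrow0$ and then $\kappa\uparrow1$ proves the result. $\square$

## REFERENCES

BONVINI, M., KENNEDY, E. H., VENTURA, V. & WASSERMAN, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.

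DALAL, A. & TCHETGEN TCHETGEN, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

DING, P. & VANDERWEELE, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* **27**, 368–77.

FRAUEN, D., MELNYCHUK, V. & FEUERRIEGEL, S. (2023). Sharp bounds for generalized causal sensitivity analysis. arXiv:2305.16988.

JESSON, A., DOUGLAS, A., MANSHAUSEN, P., SOLAL, M., MEINSHAUSEN, N., STIER, P., GAL, Y. & SHALIT, U. (2022). Scalable sensitivity and uncertainty analysis for causal-effect estimates of continuous-valued interventions. arXiv:2204.10022.

KIMELDORF, G. & SAMPSON, A. R. (1978). Monotone dependence. *Ann. Statist.* **6**, 895–903.

LEE, W.-C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Statist. Med.* **30**, 1007–17.

MANSKI, C. F. (1997). Monotone treatment response. *Econometrica* **65**, 1311–34.

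MANSKI, C. F. & PEPPER, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica* **68**, 997–1010.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Prob.* **18**, 1269–83.

SJÖLANDER, A. (2024). Sharp bounds for causal effects based on Ding and VanderWeele's sensitivity parameters. *J. Causal Infer.* **12**, 20230019.

VANDERWEELE, T. J., HERNÁN, M. A. & ROBINS, J. M. (2008). Causal directed acyclic graphs and the direction of unmeasured confounding bias. *Epidemiology* **19**, 720–8.

VANDERWEELE, T. J. & ROBINS, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc.* B **72**, 111–27.

VANDERWEELE, T. J. & TAN, Z. (2012). Directed acyclic graphs with edge-specific bounds. *Biometrika* **99**, 115–26.

WELLMAN, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artif. Intel.* **44**, 257–303.

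ZHANG, J. (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.
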